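# Stationary Points of Network Attack Games with Two Coupled Linear Constraints Are CLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu and Dai showed that nonconvex-concave minimax games with coupled linear constraints can be solved to $\varepsilon$-stationarity in a number of iterations polynomial in $1/\varepsilon$. Their leading application, an attack on a single-commodity network flow, has a strongly convex-strongly concave quadratic payoff, so one might hope for a running time polynomial in $\log(1/\varepsilon)$. We prove that this is impossible unless $\mathrm{CLS}=\mathrm{FP}$. We consider the game in which the attacker moves first and every attack leaves the demand routable. For every fixed rational regularization parameter $\eta>0$, computing a stationary point, exactly or to an accuracy given in binary, is CLS-complete. The hardness holds with two coupled constraints, on directed graphs of bounded degree, with unit costs, capacities in $\{1,2\}$, and fixed demand and budget. With at most one coupled constraint, an exact stationary point can be found in polynomial time.

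## 1. Introduction

When two opponents draw on a common resource, the move of one restricts the moves of the other. This leads to minimax games with coupled linear constraints,

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\ Ax+By=c}\ \{f(x,y)+h(x)-g(y)\},\tag{1}$$

where $\mathcal X,\mathcal Y$ are convex and compact, $f$ is smooth and concave in $y$, and $h,g$ are convex. Solving such games globally is NP-hard even for strongly convex-strongly concave payoffs [2], so algorithms aim at stationary points.

Zhang, Xu and Dai [1] proved that their primal-dual alternating proximal gradient (PDAPG) algorithm finds an $\varepsilon$-stationary point of (1) in $\mathcal O(\varepsilon^{-4})$ iterations, and in $\mathcal O(\varepsilon^{-2})$ iterations under strong concavity. They asked whether adaptive step sizes or problem structure can give better bounds.

The largest gain one could expect from structure is to replace the power of $1/\varepsilon$ by a power of $\log(1/\varepsilon)$. We study this possibility for the most prominent application in [1].

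### 1.1. Motivated Application

Let $(V,E)$ be a directed graph with source $s$, sink $t$, costs $q_e>0$ and capacities $p_e>0$. An attacker places a total load $b$ on the edges. The users then route a demand $r$ in the remaining capacity. The game of Tsaknakis, Hong and Zhang [2] is

$$\max_{y\in\mathcal Y}\ \min_{\substack{x\in\mathcal X\\ x_e+y_e\le p_e\ (e\in\mathcal K)}} f(x,y):=\sum_{e\in E}q_e(x_e+y_e)x_e-\frac\eta2\|y\|^2 .\tag{2}$$

Here $\mathcal X$ is the set of $s$–$t$ flows of value $r$ with $0\le x\le p$, and $\mathcal Y=\{y:0\le y\le p,\ \sum_e y_e=b\}$. The original model has $\mathcal K=E$. We allow any $\mathcal K\subseteq E$ in order to count coupled constraints. The experiments in [1] use $\eta=0.05$ and $q_e,p_e\in[1,2]$.

Changing the sign of the payoff and adding slack variables turns (2) into an instance of (1). We give the slacks to the users, since they move second and must meet the constraints. The display of this model in [1] lists the slacks with the attacker's variables. Our results concern the inequality form (2).

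### 1.2. Contributions

Assume that every attack leaves the demand routable. We determine the complexity of finding a stationary point of (2) for every number of coupled constraints.

- With at most one coupled constraint, an exact stationary point can be computed in polynomial time (Theorem 2).
- With two or more, the problem is CLS-complete (Theorems 1 and 3). For every fixed rational $\eta>0$, it remains hard on graphs of bounded degree with $q_e=1$, $p_e\in\{1,2\}$, $b=1/2$ and a fixed demand. This holds both for $|\mathcal K|=2$ and for $\mathcal K=E$.
- Unless $\mathrm{CLS}=\mathrm{FP}$, no algorithm finds an $\varepsilon$-stationary point of these instances in time polynomial in $|E|$ and $\log(1/\varepsilon)$ (Corollary 1).

The second item is the main result. Its instances contain no large or small numbers, and the smoothness and curvature constants of the payoff depend only on $\eta$. All of the difficulty lies in the graph.

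The proof uses the analogy between flows and electrical currents. A saturated edge under attack acts as a negative resistance. We cancel two such resistances exactly against the rest of the network, which makes the attacker indifferent over a two-dimensional region. A unit-cost subnetwork then breaks the tie according to a prescribed computation.

### 1.3. Related Works

Algorithms for coupled constraints appear in [1–6]. For uncoupled nonconvex-concave problems, tight first-order oracle bounds were obtained recently [7, 8]. Those lower bounds hide a nonconvex payoff behind an oracle and do not apply to an explicit game such as (2).

The class CLS [9] equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [10] and is hard under cryptographic assumptions [11]. Fearnley, Goldberg, Hollender and Savani [12] proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. The closest results to ours are two refinements of that theorem: two negative eigenvalues suffice when coefficients are written in binary [13], and unary coefficients suffice [14]. To our knowledge, these two restrictions have not been achieved together. Both results also let the reduction choose the Hessian, whereas in our instances every edge has the same fixed payoff.

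CLS-completeness is also known for network congestion games with many players [15]. The PPAD-hardness results for min-max problems with coupled constraints [16] concern a different, simultaneous-move solution concept.

We borrow several ideas. From [12] we take the use of gate penalties whose optimality conditions perform backpropagation, and the use of a maximum of local patches on shifted grids. Small coefficients are simulated with auxiliary variables in [14]. Fenchel–Young gaps serve as gate penalties in [17], and resistor-diode networks approximate neural networks in [18]. The passage from a diagonally dominant matrix to a graph with doubled vertices is due to Gremban [19].

### 1.4. Organization

Section 2 defines stationarity, proves the upper bounds, and presents the hard networks. Section 3 concludes. The Appendix proves the lemmas behind the hardness result.

### 1.5. Notations

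We write $a_+=\max\{a,0\}$, $a_-=(-a)_+$ and $\mathbf 1=(1,1)^\top$. For a convex set $C$, $\Pi_C$ is the projection and $N_C$ is the normal cone. The conjugate of $\psi$ is $\psi^*$. Running times refer to the Turing model, and FP is the class of search problems solvable in polynomial time. Convex quadratic programs can be solved exactly in polynomial time [20].

## 2. Network Attack Games with Coupled Linear Constraints

### 2.1. Dual Problem and Stationary Points

**Assumption 1.** The data are rational, $\mathcal Y\neq\emptyset$, and the inner problem of (2) is feasible for every $y\in\mathcal Y$.

With slacks $\sigma\in\mathcal S:=[0,1+\max_ep_e]^{\mathcal K}$, the Lagrangian is
$$\mathcal L(x,\sigma,y,\lambda)=f(x,y)+\sum_{e\in\mathcal K}\lambda_e(x_e+y_e+\sigma_e-p_e).$$

**Definition 1.** A point $(x,\sigma,y,\lambda)$ is *$\varepsilon$-stationary* if the vector
$$\big(x-\Pi_{\mathcal X}(x-\nabla_x\mathcal L),\ \ \sigma-\Pi_{\mathcal S}(\sigma-\lambda),\ \ y-\Pi_{\mathcal Y}(y+\nabla_y\mathcal L),\ \ \nabla_\lambda\mathcal L\big)$$
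has norm at most $\varepsilon$. It is *stationary* if this vector is zero.

This is the criterion of [1] with unit step parameters. Put $\lambda_e=0$ for $e\notin\mathcal K$. At a stationary point there are vertex potentials $\pi$ and a budget multiplier $\nu$ such that, with $\Delta_e=\pi_{\mathrm{head}(e)}-\pi_{\mathrm{tail}(e)}$,

$$\Delta_e-q_e(2x_e+y_e)-\lambda_e\in N_{[0,p_e]}(x_e),\tag{3}$$
$$q_ex_e-\eta y_e+\lambda_e-\nu\in N_{[0,p_e]}(y_e),\tag{4}$$
$$\lambda_e\ge0,\qquad \sigma_e=p_e-x_e-y_e\ge0,\qquad\lambda_e\sigma_e=0\qquad(e\in\mathcal K).\tag{5}$$

**Lemma 1.** *There is a polynomial $P$ such that, for an instance of encoding length $\Lambda$ and $\varepsilon\le2^{-P(\Lambda)}$, any rational $\varepsilon$-stationary point can be converted into a stationary point in polynomial time.*

*Proof.* Write $\xi=(x,\sigma,y)$ and $\mathcal Z=\mathcal X\times\mathcal S\times\mathcal Y=\{\xi:D\xi\le d\}$. Let $T=(\nabla_x\mathcal L,\nabla_\sigma\mathcal L,-\nabla_y\mathcal L)$, which is affine in $(\xi,\lambda)$. Compute $\xi^+=\Pi_{\mathcal Z}(\xi-T(\xi,\lambda))$ and its set $I$ of active rows.

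Consider the linear program that minimizes $\theta$ over $(\xi',\lambda',\mu,\theta)$ subject to
$$\xi'\in\mathcal Z,\quad D_I\xi'=d_I,\quad\mu\ge0,\quad\|T(\xi',\lambda')+D_I^\top\mu\|_\infty\le\theta,\quad\|\nabla_\lambda\mathcal L(\xi')\|_\infty\le\theta .$$
We have $\|\xi-\xi^+\|\le\varepsilon$ and $\xi-\xi^+-T(\xi,\lambda)\in N_{\mathcal Z}(\xi^+)$. Hence the optimal value is at most $(L+3)\varepsilon$, where $L=\|\nabla^2f\|$.

The program has size polynomial in $\Lambda$ alone, so its value is either zero or at least $2^{-\mathrm{poly}(\Lambda)}$. For a suitable $P$ the value is zero, and an optimal solution is stationary. ∎

Write $\mathcal X=\{x:Cx\le c\}$. The dual function of the inner problem is
$$W(y,\mu,\lambda)=\min_{x\in\mathbb R^E}\Big\{f(x,y)+\mu^\top(Cx-c)+\sum_{e\in\mathcal K}\lambda_e(x_e+y_e-p_e)\Big\}.$$
The minimizer is an explicit affine function of $(y,\mu,\lambda)$, so $W$ is an explicit quadratic polynomial.

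**Theorem 1.** *Under Assumption 1, a stationary point of (2) exists, and computing one is in CLS.*

*Proof.* For each $y\in\mathcal Y$, the inner problem has optimal multipliers supported on linearly independent constraints. By Cramer's rule they are at most some $R=2^{\mathrm{poly}(\Lambda)}$, independently of $y$.

Take a KKT point for maximizing $W$ over $y\in\mathcal Y$ and $0\le\mu,\lambda\le R$. Such a point exists, and finding a KKT point of a quadratic over a nonempty polytope is in CLS [12, Section 2].

Since $W$ is concave in $(\mu,\lambda)$, these multipliers maximize $W(y,\cdot,\cdot)$ over the box, and hence over the nonnegative orthant. The associated $x$ therefore solves the inner problem with multipliers $(\mu,\lambda)$. Finally, $\nabla_yW=\nabla_y\mathcal L$ gives the condition on $y$. ∎

### 2.2. One Coupled Constraint

**Theorem 2.** *Under Assumption 1, if $|\mathcal K|\le1$, a stationary point of (2) can be computed in polynomial time.*

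*Proof.* For fixed $\lambda$, the function $W$ is concave in $(y,\mu)$. Maximizing it over $y\in\mathcal Y$ and $\mu\ge0$ is a convex quadratic program. It yields the unique saddle point $(x(\lambda),y(\lambda))$ of the Lagrangian on $\mathcal X\times\mathcal Y$. This settles the case $\mathcal K=\emptyset$.

Let $\mathcal K=\{e\}$ and $\sigma(\lambda)=p_e-x_e(\lambda)-y_e(\lambda)$. By strong monotonicity, $\sigma$ is Lipschitz with constant $2/\min\{\eta,2\min_{e'}q_{e'}\}$. Comparing $x(\lambda)$ with a flow that is feasible against $y(\lambda)$ gives $\sigma(\lambda)\ge-C_0/\lambda$ for $\lambda>0$, where $C_0=2\sum_{e'}q_{e'}p_{e'}^2$.

If $\sigma(0)\ge0$, then $\lambda=0$ gives a stationary point. Otherwise let $\varepsilon=2^{-P(\Lambda)}$. Either $|\sigma(C_0/\varepsilon)|\le\varepsilon$, or $\sigma$ changes sign on $[0,C_0/\varepsilon]$. After polynomially many bisection steps we thus have $\lambda\ge0$ with $|\sigma(\lambda)|\le\varepsilon$. The point $(x(\lambda),0,y(\lambda),\lambda)$ is $\varepsilon$-stationary, and Lemma 1 applies. ∎

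### 2.3. A Circuit with Stable Gradients

We reduce from the following problem. It is CLS-hard by [10, Theorem 4.1], including in its promise version. We have rescaled the domain and the function.

> **2D-KKT.** The input is a rational $\varepsilon_0>0$ and arithmetic circuits that evaluate, in polynomial time, a $C^1$ function $\varphi$ on $\Omega=[-1,1]^2$ and its gradient. It is promised that $\varphi(0)=0$, $\|\nabla\varphi\|\le1/2$, and $\nabla\varphi$ is $1$-Lipschitz. Find $\hat u\in\Omega$ such that $\partial_i\varphi(\hat u)\le\varepsilon_0$ whenever $\hat u_i>-1$, and $\partial_i\varphi(\hat u)\ge-\varepsilon_0$ whenever $\hat u_i<1$.

A *ReLU circuit* has inputs $u_0,u_1,u_2$. Its gates are linear combinations with dyadic coefficients and ReLU gates $a\mapsto a_+$. The input $u_0$ supplies constants, and $F(u)$ denotes the output at $u_0=1$ and $u=(u_1,u_2)$.

Fix $u$ and $\tau>0$. Choose a slope $\theta\in[0,1]$ for each ReLU gate, taking $\theta=1$ if its argument at $u$ exceeds $\tau$ and $\theta=0$ if its argument is below $-\tau$. Replacing each ReLU gate by $a\mapsto\theta a$ turns the output into a linear form $g_0u_0+g_1u_1+g_2u_2$. We call $g=(g_1,g_2)$ a *$\tau$-gradient* of $F$ at $u$.

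**Lemma 2.** *From a 2D-KKT instance one can construct in polynomial time a ReLU circuit $F$ and a rational $\tau\in(0,1)$ with the following properties, for all $u\in\mathbb R^2$ and all $\tau$-gradients $g$ at $u$.*

*(a) $F(u)\ge1$.*

*(b) If $\|u\|_\infty\ge3$, then $\langle g,u\rangle>0$.*

*(c) If $g=0$, then $\hat u$ solves the instance, where $\hat u_i=\operatorname{sign}u_i$ if $|u_i|\ge1-\tau$ and $\hat u_i=u_i$ otherwise.*

A *damped circuit* has inputs $v_0,v_1,v_2$ and gates $v_3,\dots,v_n$ of two kinds.

- A *linear gate* computes $v_j=\ell_j$, where $\ell_j$ combines one or two earlier variables with coefficients in $\{\pm\frac1{16},\pm\frac1{32}\}$.
- A *rectifier* computes $v_j=\ell_j+(\ell_j)_+$, where $\ell_j=v_i/16$ for some $i<j$.

Each variable is read by at most two gates, and the output $v_n$ is a linear gate.

**Lemma 3.** *A ReLU circuit can be converted in polynomial time into a damped circuit with one rectifier per ReLU gate, together with scale factors $c_j\ge2^{-\mathrm{poly}}$. On equal inputs, $v_n$ is $c_n$ times the original output, and the argument $\ell_j$ of each rectifier is $c_j$ times that of its ReLU gate. The identity for $v_n$ persists when each ReLU gate is replaced by a slope $\theta$ and its rectifier by the slope $1+\theta$.*

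### 2.4. The Hard Networks

Fix a rational $\eta>0$ and an integer $m\ge\max\{\eta,\,5(1+\eta)/\eta\}$. Set
$$b=\frac12,\qquad r=\frac{7m}8,\qquad\nu_0=\frac78-\frac\eta{4m},\qquad\chi=\frac{7\eta}{16(1+\nu_0+\eta+\eta/m)},$$
$$S=\eta\Big(I+\frac1{2m}\mathbf 1\mathbf 1^\top\Big),\qquad H=\frac1\eta\begin{pmatrix}(2m+2)\chi^2&-\chi&-\chi\\-\chi&1&0\\-\chi&0&1\end{pmatrix}.$$
We have $\frac{7\eta}{32(1+\eta)}\le\chi<1$, so $(m+1)\chi>1$ and $H$ is strictly diagonally dominant. For $z=(z_0,z_1,z_2)$ and $x_B=(x_1,x_2)$, eliminating $z_0$ shows that

$$Hz=(r,-x_1,-x_2)\quad\Longrightarrow\quad(z_1,z_2)=(1+\nu_0)\mathbf 1+S(\mathbf 1-x_B).\tag{6}$$

**The energy.** Take the damped circuit given by Lemmas 2 and 3. Turn its three inputs into linear gates that read $z$, with a small constant $\delta>0$:

$$\ell_0=\frac\delta r(Hz)_0,\qquad\ell_i=48\delta\,(Hz)_i+\frac{39\delta}r(Hz)_0\quad(i=1,2).\tag{7}$$

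Append a *tail* of $k$ linear gates, with $\ell_j=v_{j-1}/16$ for $n<j\le n+k$. Let $\psi_j(\ell)=\ell^2/2$ for linear gates and $\psi_j(\ell)=(\ell^2+\ell_+^2)/2$ for rectifiers, so that gate $j$ computes $\psi_j'(\ell_j)$. Treating $w=(z,v)$ as free variables, define
$$\mathcal E(w)=\frac12z^\top Hz+\sum_{j=0}^{n+k}\big[\psi_j(\ell_j)+\psi_j^*(v_j)-\ell_jv_j\big]+\frac12v_{n+k}^2 .$$

**Lemma 4.** *For a rational $\delta>0$ depending only on $\eta$,*
$$\mathcal E(w)=\frac12\sum_{i<j}|Q_{ij}|\big(w_i+\operatorname{sign}(Q_{ij})w_j\big)^2+\frac12\sum_i\big[\gamma_i^+(w_i)_+^2+\gamma_i^-(w_i)_-^2\big]$$
*with $\gamma_i^\pm>0$. All coefficients lie in a finite set of rationals depending only on $\eta$, and each variable occurs in a bounded number of nonzero terms.*

**The graph.** A *link of conductance $\kappa$* from one vertex to another is a bundle of $N\ge2r$ internally disjoint directed paths, each with $l\ge2$ edges, where $N/(2l)=\kappa$. We fix one such pair $(N,l)$ for each rational $\kappa>0$. For each coordinate $w_i$, create two vertices $w_i^+$ and $w_i^-$. Then add the following.

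1. For each $i$, add a link $w_i^-\to w_i^+$ of conductance $\gamma_i^+$ and a link $w_i^+\to w_i^-$ of conductance $\gamma_i^-$.
2. For $i<j$ with $Q_{ij}<0$, join $w_i^+$ with $w_j^+$ and $w_i^-$ with $w_j^-$. For $i<j$ with $Q_{ij}>0$, join $w_i^+$ with $w_j^-$ and $w_i^-$ with $w_j^+$. Each join consists of two opposite links of conductance $2|Q_{ij}|$.
3. Add $m$ internally disjoint *access paths* of two edges each from $s$ to $z_0^-$, and an *exit link* of conductance $1$ from $z_0^+$ to $t$.
4. Add two *bottleneck edges* $e_1=(z_1^-,z_1^+)$ and $e_2=(z_2^-,z_2^+)$.

All costs are $1$. The bottlenecks have capacity $1$ and all other edges have capacity $2$. The set $\mathcal K$ is any set of edges containing $e_1$ and $e_2$.

The graph is simple, and its degrees are bounded in terms of $\eta$. Spreading the demand evenly over the access paths, the link $z_0^-\to z_0^+$ and the exit link satisfies every coupled constraint strictly, whatever the attack. Thus Assumption 1 holds.

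### 2.5. Two Coupled Constraints

Consider any stationary point of this game. Write $x_i,y_i,\lambda_i,\sigma_i$ for the values on $e_i$, and $x_B,y_B,\lambda_B,\sigma_B$ for the corresponding vectors in $\mathbb R^2$. Define
$$w_i=\pi_{w_i^+}-\pi_{w_i^-},\qquad u=48y_B-9\cdot\mathbf 1 .$$
In particular, $z_i=\Delta_{e_i}$ for $i=1,2$. The next lemma describes the network outside the bottlenecks.

**Lemma 5.** *At every stationary point,*
$$\nabla_z\mathcal E(w)=(r,-x_1,-x_2),\qquad\nabla_v\mathcal E(w)=0.\tag{8}$$
*Moreover, with $\omega=(\nu-\frac78)_+$,*
$$\nu=\nu_0+\frac\eta{2m}(y_1+y_2)+\omega,\qquad\omega\Big(\frac12-y_1-y_2\Big)=0.\tag{9}$$

Let $d$ be the deviation from the linear response (6):
$$(z_1,z_2)=(1+\nu_0)\mathbf 1+S(\mathbf 1-x_B)+d.\tag{10}$$
The linear response cancels against the attacker's optimality conditions, so stationarity is governed by $d$.

**Lemma 6.** *If $\|d\|_\infty<1/32$, then $\|\sigma_B\|_\infty\le2\|d\|_\infty$ and $\langle d,u\rangle\ge0$. If also $\|u\|_\infty<3$, then $d=0$.*

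The deviation $d$ is produced by the circuit.

**Lemma 7.** *One can compute a polynomially bounded tail length $k$ such that, at every stationary point, $\|d\|_\infty<1/32$ and $d=-\vartheta g$ for some $\vartheta>0$ and some $\tau$-gradient $g$ of $F$ at $u$.*

**Theorem 3.** *Fix a rational $\eta>0$. There are constants $r$ and $D$ such that computing a stationary point of (2) is CLS-complete on instances with the following properties.*

- *The directed graph is simple and has maximum degree at most $D$.*
- *All costs are $1$, two edges $e_1,e_2$ have capacity $1$, and all other edges have capacity $2$.*
- *The demand is $r$ and the budget is $1/2$.*
- *Some flow satisfies all coupled constraints strictly against every attack.*

*This holds for $\mathcal K=\{e_1,e_2\}$, for $\mathcal K=E$, and for every choice in between.*

*Proof.* Membership is Theorem 1. For hardness, build the network above from a 2D-KKT instance, with $k$ as in Lemma 7. This takes polynomial time.

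At any stationary point, Lemmas 6 and 7 give $\langle g,u\rangle\le0$. By Lemma 2(b), $\|u\|_\infty<3$. Lemma 6 then gives $d=0$, so $g=0$. By Lemma 2(c), the two numbers $y_{e_1},y_{e_2}$ yield a solution of the 2D-KKT instance. ∎

Combining Theorem 3 with Lemma 1 gives the lower bound for approximate solutions.

**Corollary 1.** *On the instances of Theorem 3, computing an $\varepsilon$-stationary point with $\varepsilon$ given in binary is CLS-complete. Unless $\mathrm{CLS}=\mathrm{FP}$, it cannot be done in time polynomial in $|E|$ and $\log(1/\varepsilon)$.*

**Remark 1.** On these instances, $\nabla^2f$ is block diagonal with identical blocks $\left(\begin{smallmatrix}2&1\\1&-\eta\end{smallmatrix}\right)$, and each player's coupling matrix has norm at most $\sqrt2$. The diameters of the feasible sets and the range of $f$ are polynomial in $|E|$. Corollary 1 therefore remains true if the running time may also depend polynomially on these quantities and on the condition number of the payoff.

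## 3. Conclusions

For the network attack game, stationarity is solvable in polynomial time with one coupled constraint and is CLS-complete with two. Unless $\mathrm{CLS}=\mathrm{FP}$, no polynomial-time step size rule and no use of network structure can turn the bounds of [1] into bounds polynomial in the problem size and $\log(1/\varepsilon)$. This is so even for the value of $\eta$ and the ranges of costs and capacities used in the experiments of [1].

Our results do not identify the best power of $1/\varepsilon$ for this game. It also remains open whether the hardness persists on planar networks.

## 4. Appendix

### 4.1. The Proofs of Lemmas in Section 2.3

**The proof of Lemma 2.** Let $J$ be the least integer with $h:=2^{-J-2}\le\min\{1,\varepsilon_0\}/256$, and let $\tau=h^2/256$. The circuit computes $|a|$ as $2a_+-a$. The *linearization* of a value is the linear form it becomes when the ReLU gates are replaced by the chosen slopes.

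*Step 1: locating the input.* The circuit first computes $\bar u=\Pi_\Omega(u)$ by
$$\bar u_i=u_i-(u_i-1)_++(-u_i-1)_+ .$$
For each shift $o\in\{0,\dots,15\}^2$ and each $i\in\{1,2\}$, it then computes
$$\xi_0=\bar u_i-o_ih,\qquad\xi_j=|\xi_{j-1}|-2^{1-j}\quad(1\le j\le J),\qquad\rho_i=|\xi_J|.$$
By induction, $|\xi_j|\le2^{1-j}$, so $\rho_i\le8h$. Let $\varsigma_j\in\{\pm1\}$ be a sign of $\xi_j$. Unrolling $\xi_{j-1}=\varsigma_{j-1}(\xi_j+2^{1-j})$ gives $\bar u_i=\zeta_i\pm\xi_J$, where
$$\zeta_i=o_ih+\sum_{j=1}^J\varsigma_0\cdots\varsigma_{j-1}2^{1-j}\ \in\ h(o_i+8+16\mathbb Z).$$
Hence $\rho_i$ is the distance from $\bar u_i$ to this set. In particular, some shift has $\rho_1,\rho_2\le h/2$.

The same recursion gives $|\xi_j|\le2^{1-j}-8h+\rho_i$, and therefore $|\xi_{j-1}|\ge8h-\rho_i$ for $1\le j\le J$. Call a shift *readable* if $\rho_1,\rho_2\le4h$.

For $j<J$, the circuit computes $(\xi_j/h)_+-(\xi_j/h-1)_+\in[0,1]$. For a readable shift we have $|\xi_j|\ge4h$, so this value is the sign bit of $\xi_j$. Its two ReLU gates then have the same slope, so its linearization is a multiple of $u_0$.

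*Step 2: tangent planes.* The sign bits determine $\zeta$. Let $a_0,a_1,a_2$ be the coefficients of the tangent plane of $\varphi$ at $\Pi_\Omega(\zeta)$, rounded to the nearest multiples of $h^2$. They lie in $(-2,2)$, so
$$a_i=-2+\sum_{l=-1}^{2J+4}2^{-l}\beta_{il},\qquad\beta_{il}\in\{0,1\}.$$
A Boolean circuit that computes the $\beta_{il}$ from the sign bits can be built in polynomial time. We implement it with the gates $1-\beta$ and $(\beta+\beta'-1)_+$, which preserve $[0,1]$. Put
$$A_o=a_0+\sum_{i=1}^2\Big(-2\bar u_i+\sum_l2^{-l}\big[(\bar u_i+4\beta_{il}-2)_+-2\beta_{il}\big]\Big).$$
Even for fractional $\beta_{il}\in[0,1]$, we have $A_o\le2+2(2+4\cdot3)=30$.

For a readable shift, $A_o=a_0+a_1\bar u_1+a_2\bar u_2$, and
$$|A_o-\varphi(\bar u)|\le\tfrac12\|\bar u-\zeta\|^2+3h^2\le20h^2 .$$
In this case every $\beta_{il}$ linearizes to a multiple of $u_0$, whatever slopes are chosen inside the Boolean part. The arguments $\bar u_i+4\beta_{il}-2$ have absolute value at least $1$, so their slopes equal $\beta_{il}$. Thus $\bar u_i$ has coefficient $a_i$ in the linearization of $A_o$.

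*Step 3: selecting a nearby plane.* Define
$$F_o=A_o-64h(\rho_1+\rho_2)-\frac{64}h\sum_{i=1}^2(\rho_i-3h)_+,\qquad M=\max_oF_o .$$
The shift with $\rho_1,\rho_2\le h/2$ gives $M\ge\varphi(\bar u)-84h^2\ge-1$. An unreadable shift has $F_o\le-34$. A readable shift with $\rho_1+\rho_2>2h$ has $F_o\le\varphi(\bar u)-108h^2$. Consequently, $F_o\ge M-h^2$ implies $\rho_1+\rho_2\le2h$.

The circuit computes $M$ by the successive updates $M\leftarrow M+(F_o-M)_+$. The linearization of $M$ is therefore a convex combination of those of the $F_o$. A shift has positive weight only if it is within $\tau$ of the running maximum when inserted, and every later update raises the maximum by at most $\tau$. Such a shift satisfies $F_o\ge M-256\tau=M-h^2$, and hence $\rho_1+\rho_2\le2h$.

For these shifts, the gates $(\rho_i-3h)_+$ have slope zero. Every absolute value linearizes to a factor in $[-1,1]$, and $|a_i-\partial_i\varphi(\bar u)|\le2h+h^2$. So the coefficient vector $\hat g$ of $\bar u$ in the linearization of $M$ satisfies
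$$\|\hat g-\nabla\varphi(\bar u)\|_\infty\le67h,\qquad\|\hat g\|_\infty\le1 .$$

*Step 4: the output.* Reusing the four ReLU gates that define $\bar u$, set
$$F=2+M+\sum_{i=1}^2\big[(u_i-1)_++(-u_i-1)_+\big].$$
Then (a) holds. If $\theta_i^+$ and $\theta_i^-$ are the slopes of these gates, then
$$g_i=(1-\theta_i^+-\theta_i^-)\hat g_i+\theta_i^+-\theta_i^- .$$
Here $\theta_i^+>0$ requires $u_i\ge1-\tau$, and $\theta_i^->0$ requires $u_i\le-1+\tau$. So $|g_i|\le1$, and $g_i=\operatorname{sign}u_i$ when $|u_i|>1+\tau$. If $\|u\|_\infty\ge3$, it follows that $\langle g,u\rangle\ge3-(1+\tau)>0$. This is (b).

Suppose $g=0$. Then $\hat g_i>0$ forces $\theta_i^->0$ and thus $\hat u_i=-1$. Likewise, $\hat g_i<0$ forces $\hat u_i=1$. Since $\|\hat u-\bar u\|\le\sqrt2\,\tau$, we have $\|\hat g-\nabla\varphi(\hat u)\|_\infty\le68h\le\varepsilon_0$. This proves (c). ∎

**The proof of Lemma 3.** Break every linear combination into additions, subtractions and multiplications by powers of two. Store each value $a$ in a variable equal to $2^{-\iota}a$, recording the integer $\iota$. Multiplication by a power of two changes only the record.

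A linear gate with one input copies a value and raises $\iota$ by $4$ or $5$. A chain of copies lets a value be used any number of times while each variable is read at most twice. Every integer at least $12$ is a sum of fours and fives, so copies also bring any two values to a common exponent. One more linear gate then adds or subtracts them.

For a ReLU gate whose argument is stored in $v$, subtract the copy $v/16$ from the rectifier $v/16+(v/16)_+$. This stores a positive multiple of $v_+$. If the rectifier is replaced by the slope $1+\theta$, it stores the same multiple of $\theta v$.

Each operation increases the largest $|\iota|$ by at most a polynomial in the size of the original circuit. So all exponents, and the number of gates, are polynomially bounded. A final copy makes the output a linear gate. ∎

### 4.2. The Proofs of Lemmas in Sections 2.4 and 2.5

**The proof of Lemma 4.** We have $\psi_j^*(v)=v^2/2$ for linear gates and $\psi_j^*(v)=(v^2+v_-^2)/4$ for rectifiers. A rectifier reads a single variable. Hence $\mathcal E(w)$ equals $\frac12w^\top Qw$, for a symmetric matrix $Q$, plus nonnegative multiples of terms $(w_i)_\pm^2$.

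Take $\delta$ so small that the coefficients of each form in (7) have absolute sum at most $1/8$. In the row of $v_j$, the diagonal entry of $Q$ is at least $1/2$. Gate $j$ contributes at most $1/8$ to the off-diagonal absolute sum. Each of the at most two gates that read $v_j$ contributes at most $\frac1{16}+\frac1{256}$. This row is therefore strictly diagonally dominant.

Only three gates read $z$. So each row belonging to $z$ differs from the corresponding row of $H$ by $\mathcal O(\delta)$ in absolute sum. These rows are also strictly dominant once $\delta$ is small in terms of $\eta$.

The claimed form now follows from
$$w^\top Qw=\sum_{i<j}|Q_{ij}|\big(w_i+\operatorname{sign}(Q_{ij})w_j\big)^2+\sum_i\Big(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Big)w_i^2$$
and $w_i^2=(w_i)_+^2+(w_i)_-^2$. Each variable occurs in at most three gates, whose coefficients come from a fixed finite set. This gives the remaining claims. ∎

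**The proof of Lemma 5.** Every edge has $y_e\le\frac12<p_e$. By (3) and (5),
$$x_e>0\quad\Longrightarrow\quad\Delta_e\ge2x_e>0.\tag{11}$$
So the flow has no cycle and decomposes into simple $s$–$t$ paths. In particular, each link carries at most $r$.

Call an edge *light* if it has capacity $2$ and $x_e<3/2$. A light edge has $\lambda_e=0$, so (3) and (4) give
$$y_e=(x_e-\nu)_+/\eta,\qquad\Delta_e\le2x_e+y_e,\ \text{ with equality if }x_e>0.\tag{12}$$

*Access paths.* They share the same potential difference $T$. One of them carries at most $r/m=7/8$, so (12) gives $T\le4\cdot\frac78+\frac12=4$. By (11), every access path carries at most $1$ and is light.

An access path with flow $a$ thus satisfies $T\le4a+2(a-\nu)_+/\eta$, with equality if $a>0$. The right side is strictly increasing in $a$, so all access paths carry the same flow $7/8$. Each of the $2m$ access edges has load $\bar y=(\frac78-\nu)_+/\eta$. From $2m\bar y\le\frac12$ and $m\ge\eta$, we get $\nu\ge5/8$.

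*Links.* Consider a link with $N$ paths of length $l$ and potential difference $T$. One path carries at most $r/N\le1/2<\nu$. By (12), it is not attacked and $T\le l$. By (11), every path of the link then carries at most $1/2$.

So no edge of the link is attacked, and (12) shows that each path carries $T_+/(2l)$. A link of conductance $\kappa$ therefore carries $\kappa T_+$.

The budget equation is now $y_1+y_2+2m\bar y=\frac12$. Together with $\nu=\frac78-\eta\bar y+\omega$ and $\omega\bar y=0$, it gives (9).

*Conservation.* Let $U(\pi)=\sum\frac\kappa2(\pi_{\mathrm{head}}-\pi_{\mathrm{tail}})_+^2$, summed over all links except the exit link. The partial derivative of $U$ at a vertex is the net inflow through these links. By conservation, it equals $\pm r$ at $z_0^\pm$, $\mp x_i$ at $z_i^\pm$ for $i=1,2$, and $0$ at $v_j^\pm$.

Substituting $\pi_{w_i^\pm}=\bar\pi_i\pm w_i/2$ and using Lemma 4 gives
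$$U=\mathcal E(w)+2\sum_{i<j}|Q_{ij}|(\bar\pi_i-\bar\pi_j)^2 .$$
Hence $\partial\mathcal E/\partial w_i=\frac12\big(\partial U/\partial\pi_{w_i^+}-\partial U/\partial\pi_{w_i^-}\big)$, which is (8). ∎

**The proof of Lemma 6.** On $e_i$, conditions (3) and (4) read
$$z_i=2x_i+y_i+\lambda_i+\mu_i,\qquad\lambda_i=\nu+\eta y_i-x_i-\mu_i',\tag{13}$$
where $\mu_i\in N_{[0,1]}(x_i)$, $\mu_i'\ge0$ and $\mu_i'y_i=0$. By (9), $\nu+\eta y_i=\nu_0+\omega+(Sy_B)_i$. Inserting (13) into (10) and using $\mathbf 1-x_B=y_B+\sigma_B$, the terms in $y_B$ cancel:
$$(1+\eta)\sigma_i+\frac\eta{2m}(\sigma_1+\sigma_2)+d_i=\omega+\mu_i-\mu_i'.\tag{14}$$

*The quantities $\sigma_i$ and $\omega$ are small.* If $\sigma_j>0$, then $x_j<1$ and $\mu_j\le0$. The right side of (14) for index $j$ is then at most $\omega$. When $\omega=0$, this gives $\sigma_j\le\|d\|_\infty$.

When $\omega>0$, we have $\nu>7/8$ and $y_i\ge1/4$ for some $i$. For this $i$, $\mu_i'=0$ and $x_i\le3/4$, so $\lambda_i>0$ by (13). Hence $\sigma_i=0$, $x_i\in[\frac12,\frac34]$ and $\mu_i=0$. If $j$ is the other index, (14) yields
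$$\omega=\frac\eta{2m}\sigma_j+d_i,\qquad(1+\eta)\sigma_j\le2\|d\|_\infty .$$
In both cases, $\sigma_1,\sigma_2,\omega\le2\|d\|_\infty<1/16$.

*The bounds on $x_i$ and $y_i$ are inactive.* If $y_i=0$, then (13) gives $\lambda_i\le\frac78+\omega-(1-\sigma_i)<0$, which is impossible. So $y_i>0$ and $x_i=1-y_i-\sigma_i\in(0,1)$. Thus $\mu_i=\mu_i'=0$, and
$$d=\omega\mathbf 1-(I+S)\sigma_B,\qquad\lambda_B=(\nu_0-1+\omega)\mathbf 1+(I+S)y_B+\sigma_B.\tag{15}$$

*The sign of $\langle d,u\rangle$.* Since $y_B=\frac3{16}\mathbf 1+\frac u{48}$, the second equation in (15) becomes
$$(I+S)\frac u{48}=\lambda_B-(\lambda^*+\omega)\mathbf 1-\sigma_B,\qquad\lambda^*=\frac1{16}\Big(1+3\eta-\frac\eta m\Big)>0 .$$
Using the symmetry of $S$, the relation $\langle\lambda_B,\sigma_B\rangle=0$ and (9), we obtain
$$\frac1{48}\langle d,u\rangle=\frac\omega8+\big\langle\sigma_B,(\lambda^*+\omega)\mathbf 1+\sigma_B\big\rangle\ge0 .$$

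Finally, if $\|u\|_\infty<3$, then $y_1,y_2\in(\frac18,\frac14)$. So $\omega=0$ by (9), and (15) gives $\lambda_i>\frac\eta8(1-\frac1m)\ge0$. Hence $\sigma_B=0$ and $d=0$. ∎

**The proof of Lemma 7.** In this proof, constants in $\mathcal O(\cdot)$ depend only on $\eta$.

*Backpropagation.* Let $\alpha_j=\ell_j-(\psi_j^*)'(v_j)$. Then
$$v_j=\psi_j'(\ell_j-\alpha_j),\qquad\psi_j'(\ell_j)-v_j=(1+\theta_j)\alpha_j,\tag{16}$$
where $\theta_j=0$ for linear gates and $\theta_j\in[0,1]$ for rectifiers. For a rectifier, we take $\theta_j=1$ if $\ell_j$ and $\ell_j-\alpha_j$ are both positive, and $\theta_j=0$ if both are negative. The equation $\nabla_v\mathcal E=0$ reads
$$\alpha_{n+k}=v_{n+k},\qquad\alpha_j=\sum_{i>j}(1+\theta_i)\,\alpha_i\,\frac{\partial\ell_i}{\partial v_j}\quad(j<n+k).\tag{17}$$

On the tail, $\alpha_{n+k-i}=16^{-i}v_{n+k}$ for $0\le i\le k$, and $v_j=v_{j-1}/16-\alpha_j$. Solving these equations gives
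$$\alpha_n=\epsilon v_n,\qquad\epsilon=\frac{16^{-2k}}{1+\sum_{i=0}^{k-1}16^{-2i}}\in(0,16^{-2k}).$$
Each variable is read at most twice, with coefficients of size at most $1/16$. So (17) implies $|\alpha_j|\le|\alpha_n|$ for all $j\le n$.

*The forces are small.* By (7), (8) and the symmetry of $H$,
$$H\Big(z+\delta\big(\tfrac{\alpha_0+39\alpha_1+39\alpha_2}r,\ 48\alpha_1,\ 48\alpha_2\big)\Big)=(r,-x_1,-x_2).\tag{18}$$
Thus $\|z\|=\mathcal O(1+|\alpha_n|)$. For $3\le j\le n$, (16) gives $|v_j|\le\frac14\max_{i<j}|v_i|+2|\alpha_n|$. It follows that $|v_n|=\mathcal O(1+|\alpha_n|)$. Since $\alpha_n=\epsilon v_n$, we get $\alpha_n=\mathcal O(\epsilon)$ once $k$ exceeds a constant.

Comparing (18) with (6) and (10) shows that
$$d=-48\delta\,(\alpha_1,\alpha_2)=\mathcal O(\epsilon).\tag{19}$$
So $\|d\|_\infty<1/32$ once $k$ exceeds a constant, and Lemma 6 gives $\sigma_B=\mathcal O(\epsilon)$.

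*The circuit is evaluated accurately.* We have $39-48x_i=u_i+48\sigma_i$. Hence (7) and (18) give
$$(\ell_0,\ell_1,\ell_2)=\delta(1,u_1,u_2)+\mathcal O(\epsilon).$$
Let $v_j^*$ and $\ell_j^*$ be the exact values of the damped circuit on the input $\delta(1,u_1,u_2)$. By (16), $|v_j-v_j^*|=\mathcal O(\epsilon)$ for $j\le2$, and
$$|v_j-v_j^*|\le\tfrac14\max_{i<j}|v_i-v_i^*|+2|\alpha_n|\qquad(3\le j\le n).$$
So there is a constant $C_1$, depending only on $\eta$, such that for $3\le j\le n$ the value $v_j$ is within $C_1\epsilon$ of $v_j^*$, and both $\ell_j$ and $\ell_j-\alpha_j$ are within $C_1\epsilon$ of $\ell_j^*$.

Choose $k$ large enough that, in addition, $C_1\,16^{-2k}<\delta\tau\min_jc_j$. A polynomially bounded $k$ suffices.

By Lemma 3 and positive homogeneity, $\ell_j^*$ for a rectifier equals $\delta c_j$ times the argument of its ReLU gate at $u$. Hence $\theta_j=1$ when that argument exceeds $\tau$, and $\theta_j=0$ when it is below $-\tau$. The slopes $\theta_j$ therefore define a $\tau$-gradient $g$ of $F$ at $u$. Also, $v_n^*=\delta c_nF(u)\ge\delta c_n$, so $v_n>0$ and $\alpha_n>0$.

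Finally, (17) is the chain rule for the linear circuit with slopes $1+\theta_j$. By Lemma 3, $(\alpha_1,\alpha_2)=\alpha_nc_n\,g$. With (19), this gives $d=-\vartheta g$ for $\vartheta=48\delta\alpha_nc_n>0$. ∎
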